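# ON STRICT APPROXIMATE SADDLE POINTS IN THE SEMIDEFINITE ORDER

Claude

*Autonomous unpublished manuscript*

## PREFACE

Vályi's saddle point theorem for strict approximate solutions requires an order complete objective space. This paper determines how much of it survives for real symmetric $n\times n$ matrices in the semidefinite order. For convex problems with constraint spaces of total dimension at most $m$, under the Slater–Uzawa condition, the conclusion holds once the semidefinite cone is widened to $\{y:\|y\|_1\le\lambda\operatorname{tr}y\}$, both for the values and for the multipliers. Up to absolute constant factors, the least $\lambda$ that serves all such problems is

$$\min\Big\{n,\ \sqrt{n\log(1+m/n)}\Big\},$$

and its limit as $m\to\infty$ is exactly $n$. The lower bounds come from linear programs, and no increase of the approximation error removes them.

## CONTENTS

1. Introduction
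2. Existence of Multipliers
3. Lower Bounds
4. References

## 1. INTRODUCTION

Vályi (1986) passes from approximate solutions to saddle points in two ways. His Theorem 2.2.5, which extends Zowe (1977), gives an operator multiplier that serves all positive functionals at once, but it needs an order complete objective space. The proof of his Theorem 3.2.2 needs no lattice structure, but its multiplier serves only one functional. We ask how far one can go from the second statement towards the first.

We treat the semidefinite order, which is not a lattice order for $n\ge2$ (Kadison (1951)). The positive functionals are $y\mapsto\operatorname{tr}(Qy)$ with $Q\succeq0$. For a strict approximate solution we seek one multiplier that serves every $Q$ with

$$(\lambda-1)I\preceq Q\preceq(\lambda+1)I. \tag{1.1}$$

The value $\lambda=1$ corresponds to the conclusion of Vályi's Theorem 2.2.5. As $\lambda\to\infty$, only the direction of the trace is left.

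Let $\lambda(n,m)$ be the best value for convex problems with $n\times n$ objectives and $m$ scalar constraints that meet the Slater–Uzawa condition (Definition 1.2). Our main result, Theorem 3.3.1, is

$$\lambda(n,m)\asymp\psi(n,m):=\min\Big\{n,\sqrt{n\log(1+m/n)}\Big\},\qquad \lim_{m\to\infty}\lambda(n,m)=n .$$

The loss therefore grows like $\sqrt m$ only until $m$ reaches $n$, although the objective space has dimension $n(n+1)/2$. With polynomially many constraints it stays within order $\sqrt{n\log n}$. A loss of order $n$ requires exponentially many.

That the exact theory needs order completeness is classical; see Bonnice and Silverman (1967), To (1971) and Elster and Nehse (1978). Vályi's results appeared in journal form in Vályi (1987, 1988). Later approximate saddle point theorems, such as those of Dutta and Vetrivel (2001) and Gutiérrez et al. (2005), concern nondominated solutions. Widening the ordering cone is an idea of Henig (1982).

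The closest qualitative result is that convex multifunctions have local affine selections in finite dimensions (Wąsowicz (2016)). It is relevant because the scalar multipliers form a convex multifunction of $Q$. The scale $\sqrt n$ is familiar from a different question, the matrix cube theorem of Ben-Tal and Nemirovski (2002). We know of no earlier determination of the order of $\lambda(n,m)$.

Chapter 2 proves the upper bounds. Section 2.1 treats an approximation problem in Euclidean norms, using the sparsification theorem from the preprint of Reis and Rothvoss (2026). Section 2.2 transfers the estimates to the trace norm, by different arguments for large and small $m$. Section 2.3 deduces the saddle point theorem. Chapter 3 contains the examples, the main result and a consequence for the extension of positive maps.

All vector spaces are real. Throughout, $Y$ is the space of symmetric $n\times n$ matrices and $C$ is its semidefinite cone, with order $\preceq$. The trace, Frobenius and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $a\lesssim b$ if $a\le cb$ with an absolute constant $c$, and $a\asymp b$ if also $b\lesssim a$. For $\lambda\ge1$ put

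$$C_\lambda=\{y\in Y:\|y\|_1\le\lambda\operatorname{tr}y\}.$$

This is a closed convex pointed cone, and $C_1=C$. We write $y\le_\lambda y'$ for $y'-y\in C_\lambda$. A matrix $y$ belongs to $C_\lambda$ exactly when $\operatorname{tr}(Qy)\ge0$ for all $Q$ satisfying (1.1).

**Definition 1.1.**

Let $\Delta$ be a convex subset of a vector space $X$. Let $Z$ and $V$ be vector spaces with $\dim Z+\dim V\le m$, where $m\ge1$, and let $K\subset Z$ be a closed convex cone with nonempty interior. Suppose that $f:\Delta\to Y$ is $C$-convex, $h:\Delta\to Z$ is $K$-convex and $l:X\to V$ is linear. A problem (MP) of size $(n,m)$ is the minimization of $f$ over

$$F=\{x\in\Delta:h(x)\in-K,\ l(x)=0\}.$$

For $e\in C$, a point $x_0\in F$ is an *$S(e)$-solution* if $f(x_0)-e\preceq f(x)$ for all $x\in F$.

The *Slater–Uzawa condition* requires a point $x_1\in\Delta$ with $h(x_1)\in-\operatorname{int}K$ and $l(x_1)=0$. If $V\ne\{0\}$, this point must lie in the relative algebraic interior of $\Delta$.

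**Definition 1.2.**

For linear maps $R:Z\to Y$ and $S:V\to Y$ let

$$\Phi(x,R,S)=f(x)+Rh(x)+Sl(x).$$

A triple $(x_0,R_0,S_0)$ with $x_0\in\Delta$ and $R_0(K)\subset C_\lambda$ is an *$S(e)$-saddle point for $C_\lambda$* if

$$\Phi(x_0,R,S)-e\ \le_\lambda\ \Phi(x_0,R_0,S_0)\ \le_\lambda\ \Phi(x,R_0,S_0)+e \tag{1.2}$$

for all $x\in\Delta$, all $S$, and all $R$ with $R(K)\subset C_\lambda$.

We define $\lambda(n,m)$ as the infimum of the $\lambda\ge1$ with the following property. In every problem of size $(n,m)$ that meets the Slater–Uzawa condition, and for every $e\in C$, each $S(e)$-solution is the first component of an $S(e)$-saddle point for $C_\lambda$.

For feasible $x_0$, being such a saddle point means that each scalarization by a matrix $Q$ from (1.1) yields a scalar $\varepsilon$-saddle point with $\varepsilon=\operatorname{tr}(Qe)$.

## 2. EXISTENCE OF MULTIPLIERS

### 2.1. Estimates in Euclidean Norms

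In this section $E$ is a finite-dimensional Euclidean space with norm $|\cdot|$, and $j$ runs through a finite set $J$. We quote Theorem 1 of Reis and Rothvoss (2026), with the accuracy fixed.

**Theorem 2.1.1.**

There is an absolute constant $c_0$ with the following property. For every subspace $W\subset\mathbb R^J$ of dimension at most $k$ there are weights $d_j\ge0$, at most $c_0k$ of them nonzero, such that

$$\tfrac12\sum_j|a_j|\le\sum_jd_j|a_j|\le2\sum_j|a_j|\qquad\forall\,a\in W. \tag{2.1}$$

We call $d$ a *sparsifier* of $W$.

**Remark 2.1.1.**

The inequalities (2.1) also hold for vectors $a_j\in E$, provided that $(\langle a_j,u\rangle)_j\in W$ for every $u\in E$. To see this, apply the scalar inequalities and average over a standard Gaussian $u$.

**Proposition 2.1.1.**

Let $w_j\in E$, $\theta_j\in\mathbb R^m$ and $\alpha\ge0$. Suppose that

$$\Big|\sum_jx_jw_j\Big|\le\alpha\quad\text{whenever }x\in[-1,1]^J\text{ and }\sum_jx_j\theta_j=0. \tag{2.2}$$

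Let $\gamma$ be the minimum of $\sum_j|w_j+L\theta_j|$ over linear maps $L:\mathbb R^m\to E$, and let $M=|J|$.

(a) If $N\ge\min\{\dim E,M\}$ is a positive integer, then $\gamma\lesssim\alpha\sqrt{N\log(2+M/N)}$. In particular, $\gamma\lesssim\alpha\sqrt M$.

(b) If $\dim E\le n$, then $\gamma\lesssim\alpha\sqrt{n\log(2+m/n)}$, whatever the value of $M$.

The proof of (a) uses the volume estimate of Carl and Pajor (1988) and Gluskin (1989), whose short derivation we include. The bound $\alpha\sqrt M$ is closely related to the theorem of Ball and Prodromou (2009).

**Proof.**

(a) By the duality formula for the distance to a subspace, there are $v_j\in E$ with $|v_j|\le1$ such that

$$\gamma=\sum_j\langle v_j,w_j\rangle,\qquad\sum_j\langle v_j,u\rangle\theta_j=0\quad\forall\,u\in E.$$

The operator $Tu=\sum_j\langle v_j,u\rangle w_j$ has trace $\gamma$ and rank at most $N$. By (2.2),

$$|Tu|\le\alpha\max_j|\langle v_j,u\rangle|.$$

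Let $s_1\ge s_2\ge\cdots$ be the singular values of $T$. Fix $k\le\operatorname{rank}T$, and let $E_k$ be the span of the first $k$ right singular vectors. Put

$$t=\sqrt{2\log(2+M/k)},\qquad P=\{u\in E_k:\max_j|\langle v_j,u\rangle|\le t\}.$$

By the inequality of Šidák (1967), the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So the Gaussian measure of $P$ in $E_k$ is at least $(1-\exp(-t^2/2))^M\ge\exp(-2k)$. Hence

$$\operatorname{vol}_kP\ge(2\pi)^{k/2}\exp(-2k).$$

The set $T(P)$ has volume $s_1\cdots s_k\operatorname{vol}_kP$ and lies in a $k$-dimensional ball of radius $\alpha t$. The $k$-th root of the volume of this ball is $\lesssim\alpha t/\sqrt k$. Therefore

$$s_k\le(s_1\cdots s_k)^{1/k}\lesssim\alpha\sqrt{\log(2+M/k)/k}.$$

Now $\gamma\le\sum_ks_k$. The assertion follows from $\log(2+M/k)\le\log(2+M/N)+\log(N/k)$ and

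$$\sum_{k\le N}k^{-1/2}\le2\sqrt N,\qquad \sum_{k\le N}\sqrt{\frac{\log(N/k)}k}\le\int_0^N\sqrt{\frac{\log(N/x)}x}\,dx=\sqrt{2\pi N}.$$

(b) By the same duality formula, (2.2) is equivalent to

$$\min_{\xi\in\mathbb R^m}\sum_j|\langle w_j,u\rangle+\xi\cdot\theta_j|\le\alpha|u|\qquad\forall\,u\in E. \tag{2.3}$$

The vectors $(\langle w_j,u\rangle+\xi\cdot\theta_j)_j$ form a space of dimension at most $n+m$. Let $d$ be a sparsifier of it. The family $(d_jw_j,d_j\theta_j)$, indexed by the support of $d$, satisfies (2.3) and hence (2.2) with $2\alpha$ in place of $\alpha$. It has at most $c_0(n+m)$ members, so part (a) gives a map $L$ with

$$\sum_jd_j|w_j+L\theta_j|\lesssim\alpha\sqrt{n\log(2+m/n)}.$$

Remark 2.1.1 applies to the vectors $w_j+L\theta_j$ and removes the weights at the cost of a factor 2. ∎

### 2.2. Estimates in the Trace Norm

**Definition 2.2.1.**

A finite family $(y_j,\theta_j)$ in $Y\times\mathbb R^m$ is *admissible* if

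$$\nu_j\ge0\ \ \forall j,\quad\sum_j\nu_j\theta_j=0\qquad\Longrightarrow\qquad\sum_j\nu_jy_j\succeq0.$$

Suppose that $\sum_j\nu_j\theta_j=\sum_jx_j\theta_j=0$ and $|x_j|\le\nu_j$ for all $j$. Applying the definition to $\nu+x$ and $\nu-x$ gives

$$-\sum_j\nu_jy_j\preceq\sum_jx_jy_j\preceq\sum_j\nu_jy_j. \tag{2.4}$$

The first estimate splits the matrix problem into $n$ Euclidean problems, each of dimension at most $n$.

**Proposition 2.2.1.**

Let $(y_j,\theta_j)$ be admissible with $\sum_j\theta_j=0$, and put $\rho=\sum_jy_j$. Then some linear map $L:\mathbb R^m\to Y$ satisfies

$$\sum_j\|y_j+L\theta_j\|_1\lesssim\sqrt{n\log(2+m/n)}\;\operatorname{tr}\rho.$$

**Proof.**

By admissibility, $\rho\succeq0$. We work in an orthonormal eigenbasis $u_1,\dots,u_n$ of $\rho$, with eigenvalues $\rho_1\ge\dots\ge\rho_n\ge0$. For $y\in Y$ let $\pi_ky=(y_{ik})_{i\ge k}$ be the part of the $k$-th column on and below the diagonal.

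Let $x\in[-1,1]^J$ satisfy $\sum_jx_j\theta_j=0$, and put $y=\sum_jx_jy_j$. By (2.4), $-\rho\preceq y\preceq\rho$. So the principal submatrix of $y$ with indices $k,\dots,n$ has operator norm at most $\rho_k$. Its first column is $\pi_ky$, whence $|\pi_ky|\le\rho_k$.

Proposition 2.1.1 (b) now gives linear maps $L_k$ with

$$\sum_j|\pi_ky_j+L_k\theta_j|\lesssim\rho_k\sqrt{n\log(2+m/n)}. \tag{2.5}$$

Since $y\mapsto(\pi_ky)_k$ is a linear isomorphism, there is a map $L$ with $\pi_kL=L_k$ for all $k$.

Every $y\in Y$ equals $\sum_k(q_ku_k^T+u_kq_k^T)$, where $q_k$ is $\pi_ky$ padded with zeros and with the entry $y_{kk}$ halved. Thus $\|y\|_1\le2\sum_k|\pi_ky|$. Summing (2.5) over $k$ completes the proof. ∎

The second estimate is independent of $n$. For a positive definite $\sigma$ we use the Euclidean norm

$$|y|_\sigma=\|\sigma^{-1/2}y\|_2=(\operatorname{tr}y\sigma^{-1}y)^{1/2}$$

on $Y$, one of the monotone metrics of Petz (1996). It has three properties:

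(N1) $\|y\|_1\le(\operatorname{tr}\sigma)^{1/2}|y|_\sigma$.

(N2) If $-\sigma\preceq y\preceq\sigma$, then $|y|_\sigma\le(\operatorname{tr}\sigma)^{1/2}$.

(N3) If $\sigma\preceq\tau$, then $|y|_\tau\le|y|_\sigma$.

Here (N1) is the Cauchy–Schwarz inequality for $y=\sigma^{1/2}\cdot\sigma^{-1/2}y$. For (N2), write $y=\sigma^{1/2}a\sigma^{1/2}$ with $\|a\|_\infty\le1$. Finally, (N3) follows from $\tau^{-1}\preceq\sigma^{-1}$.

**Proposition 2.2.2.**

Under the assumptions of Proposition 2.2.1, some linear map $L:\mathbb R^m\to Y$ satisfies

$$\sum_j\|y_j+L\theta_j\|_1\lesssim\sqrt m\;\operatorname{tr}\rho.$$

**Proof.**

The case $\operatorname{tr}\rho=0$ is covered by Proposition 2.2.1, so we may assume $\operatorname{tr}\rho=1$. We shall fit $L$ on one sparsifier and then test it on a second one, chosen after $L$.

Put $t_j=\operatorname{tr}y_j$. Let $W$ be the span of $(t_j)_j$ and the vectors $(\xi\cdot\theta_j)_j$, $\xi\in\mathbb R^m$. Then $\dim W\le m+1$.

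*Step 1.* Let $d$ be a sparsifier of a space containing $W$. We claim that there are $\nu_j\ge d_j$ with

$$\sum_j\nu_j\theta_j=0,\qquad\sum_j\nu_jt_j\le2. \tag{2.6}$$

Consider the minimization of $\sum_j\nu_jt_j$ subject to $\nu\ge d$ and $\sum_j\nu_j\theta_j=0$. A large constant vector is feasible, and by admissibility the objective is nonnegative on the feasible set. By linear programming duality, the minimum equals

$$\max\Big\{\sum_jd_j(t_j+\xi\cdot\theta_j):\ t_j+\xi\cdot\theta_j\ge0\ \ \forall j\Big\}.$$

By (2.1), each of these sums is at most $2\sum_j(t_j+\xi\cdot\theta_j)=2$. This proves the claim.

*Step 2.* Take a sparsifier $d$ of $W$ and a corresponding $\nu$. The matrix $\sigma=I/n+\sum_j\nu_jy_j$ is positive definite, and $\operatorname{tr}\sigma\le3$. By (2.4) and (N2), the family $(d_jy_j,d_j\theta_j)$ satisfies (2.2) in the norm $|\cdot|_\sigma$ with $\alpha=\sqrt3$. The support of $d$ has size $\lesssim m$, so Proposition 2.1.1 (a) gives a map $L$ with

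$$\sum_jd_j|y_j+L\theta_j|_\sigma\lesssim\sqrt m. \tag{2.7}$$

We show that this $L$ has the required property.

*Step 3.* Put $a_j=\|y_j+L\theta_j\|_1$. Take a sparsifier $d'$ of $W+\mathbb Ra$, and choose $\nu'\ge d'$ satisfying (2.6). Let $\tau=\sigma+\sum_j\nu'_jy_j$. Then $\sigma\preceq\tau$ and $\operatorname{tr}\tau\le5$. Repeating Step 2 with $d+d'$, $\nu+\nu'$ and $\tau$ gives a map $L'$ with

$$\sum_j(d_j+d'_j)|y_j+L'\theta_j|_\tau\lesssim\sqrt m. \tag{2.8}$$

*Step 4.* Let $D=L-L'$. From (2.7), (2.8) and (N3) we get $\sum_jd_j|D\theta_j|_\tau\lesssim\sqrt m$. Remark 2.1.1 applies to the vectors $D\theta_j$ for both sparsifiers, so

$$\sum_jd'_j|D\theta_j|_\tau\le2\sum_j|D\theta_j|_\tau\le4\sum_jd_j|D\theta_j|_\tau\lesssim\sqrt m.$$

Finally, by the choice of $d'$, (N1) and (2.8),

$$\sum_ja_j\le2\sum_jd'_ja_j\le2\sqrt5\sum_jd'_j\big(|y_j+L'\theta_j|_\tau+|D\theta_j|_\tau\big)\lesssim\sqrt m.$$

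∎

### 2.3. The Saddle Point Theorem

**Theorem 2.3.1.**

There is an absolute constant $c$ with the following property. Suppose that a problem (MP) of size $(n,m)$ meets the Slater–Uzawa condition and that $x_0$ is an $S(e)$-solution. If

$$\lambda\ge\min\Big\{n,\ c\sqrt{n\log(1+m/n)}\Big\},$$

then there are $R_0,S_0$ such that $(x_0,R_0,S_0)$ is an $S(e)$-saddle point for $C_\lambda$.

**Proof.**

Regard $Z\times V$ as a subspace of $\mathbb R^m$. Let $A$ be the set of pairs $(y,\theta)$ with

$$y=f(x)-f(x_0)+e,\qquad\theta=(h(x)+k,\ l(x)),\qquad x\in\Delta,\ k\in K.$$

Every finite family in $A$ is admissible. Indeed, let $\nu_j\ge0$, $\sum_j\nu_j=1$ and $\sum_j\nu_j\theta_j=0$. By convexity, $\bar x=\sum_j\nu_jx_j$ is feasible, and $\sum_j\nu_jy_j\succeq f(\bar x)-f(x_0)+e\succeq0$.

Let $G$ be the convex cone generated by the second components of $A$. It contains $Z\times\{0\}$, because $h(x_1)+K$ is a neighbourhood of zero for the Slater point $x_1$. If $V\ne\{0\}$ and $x\in\Delta$, then $x'=x_1+t(x_1-x)$ lies in $\Delta$ for small $t>0$, and $l(x')=-t\,l(x)$. It follows that $G$ is a linear subspace.

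*Step 1: reduction.* It suffices to find a linear map $L:G\to Y$ with

$$y+L\theta\in C_\lambda\qquad\forall\,(y,\theta)\in A. \tag{2.9}$$

Given such a map, extend it to $Z\times V$ and write it as $(R_0,S_0)$. Replacing $k$ by $tk$ in (2.9) and letting $t\to\infty$ shows that $R_0(K)\subset C_\lambda$.

The choice $x=x_0$, $k=0$ gives $e+R_0h(x_0)\in C_\lambda$. Adding $R(-h(x_0))\in C_\lambda$ yields the left inequality of (1.2). The right inequality follows by adding $R_0(-h(x_0))\in C_\lambda$ to (2.9) with $k=0$.

Since $C_\lambda$ increases with $\lambda$, it remains to obtain (2.9) for each of the two values in the minimum.

*Step 2: the value $\lambda=n$.* For a unit vector $u\in\mathbb R^n$ put

$$a_u=\tfrac12\big((n+2)uu^T-I\big).$$

Then $\operatorname{tr}a_u=1$ and $\|a_u\|_1=n$, so $a_u\in C_n$. For the uniform probability measure on the sphere,

$$\int(u^Tyu)\,uu^T\,du=\frac{2y+(\operatorname{tr}y)I}{n(n+2)}.$$

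This gives the standard inversion formula $y=n\int(u^Tyu)\,a_u\,du$. By Carathéodory's theorem there are finitely many unit vectors $u_i$ and numbers $p_i>0$ with

$$y=\sum_ip_i(u_i^Tyu_i)\,a_{u_i}\qquad\forall\,y\in Y.$$

For each $i$ and $\theta\in G$ let

$$q_i(\theta)=\inf\Big\{\sum_j\nu_j\,u_i^Ty_ju_i:\ (y_j,\theta_j)\in A,\ \nu_j\ge0,\ \sum_j\nu_j\theta_j=\theta\Big\}.$$

Both $\theta$ and $-\theta$ have such representations, so admissibility shows that $q_i$ is finite. It is also sublinear. The Hahn–Banach theorem gives a linear functional $\xi_i$ on $G$ with $-\xi_i\le q_i$, and thus $u_i^Tyu_i+\xi_i(\theta)\ge0$ on $A$.

Put $L\theta=\sum_ip_i\xi_i(\theta)a_{u_i}$. For $(y,\theta)\in A$, the matrix $y+L\theta$ is a nonnegative combination of the $a_{u_i}$. So (2.9) holds with $\lambda=n$.

*Step 3: the other value.* Let $\beta=c_1\sqrt{n\log(1+m/n)}$, where $c_1$ is a sufficiently large absolute constant. Use Proposition 2.2.1 if $m\ge n$ and Proposition 2.2.2 if $m\le n$. Every admissible family with $\sum_j\theta_j=0$ then has a map $L$ with

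$$\sum_j\|y_j+L\theta_j\|_1\le\beta\operatorname{tr}\sum_jy_j. \tag{2.10}$$

Write $y^\circ=y-(\operatorname{tr}y)I/n$, so that $\|y^\circ\|_1\le2\|y\|_1$. Define the sublinear function

$$g(y)=\|y^\circ\|_1-2\beta\operatorname{tr}y.$$

If $g(y)\le0$, then $\operatorname{tr}y\ge0$ and $y\in C_{2\beta+1}$.

Fix $\varepsilon>0$ and a finite family in $A$. We claim that some $L$ satisfies $g(y_j+L\theta_j)<\varepsilon$ for all $j$. Suppose not. By Fan et al. (1957), if finitely many convex functions are nowhere simultaneously negative, then some convex combination of them is everywhere nonnegative. So there is a probability vector $\mu$ with

$$\sum_j\mu_j\,g(y_j+L\theta_j)\ge\varepsilon\qquad\forall\,L.$$

The maps $L\theta=(\xi\cdot\theta)I$ change only the trace terms, so this forces $\sum_j\mu_j\theta_j=0$. But then (2.10), applied to $(\mu_jy_j,\mu_j\theta_j)$, gives a map for which the sum is at most zero. This contradiction proves the claim.

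It remains to pass to all of $A$. Since $G$ is a subspace, $A$ contains a finite family $A_0$ whose $\theta_j$ span $G$ and satisfy $\sum_j\nu_j\theta_j=0$ with all $\nu_j>0$. Suppose that $g(y_j+L\theta_j)\le1$ on $A_0$. The traces of the matrices $y_j+L\theta_j$ are then bounded below, and their $\nu$-weighted sum does not depend on $L$. So these traces are bounded, and hence so are the matrices. Such maps $L:G\to Y$ therefore form a compact set.

By the claim and the finite intersection property, some $L$ satisfies $g(y+L\theta)\le0$ on all of $A$. This is (2.9) with $\lambda=2\beta+1\lesssim\sqrt{n\log(1+m/n)}$. ∎

## 3. LOWER BOUNDS

### 3.1. Two Auxiliary Facts

By a *linear problem* we mean one with $\Delta=X$, $V=\{0\}$, $K=\mathbb R^M_+$ and linear $f$ and $h$. A multiplier $R$ is then a list of matrices $R_1,\dots,R_M$, and $R(K)\subset C_\lambda$ means that every $R_j$ lies in $C_\lambda$.

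**Proposition 3.1.1.**

Suppose that a linear problem has an $S(e)$-saddle point $(\bar x,R)$ for $C_\lambda$, for some $e$ and some $\bar x$. Then

$$f(x)+\sum_jh_j(x)R_j=0\qquad\forall\,x\in X. \tag{3.1}$$

**Proof.**

Substitute $tx$ for $x$ in the right inequality of (1.2), divide by $|t|$ and let $t\to\pm\infty$. The left side of (3.1) then lies in $C_\lambda\cap(-C_\lambda)=\{0\}$. ∎

From now on $Y$ carries the inner product $\langle y,y'\rangle=\operatorname{tr}(yy')/n$, with norm $|y|$. The next fact belongs to the theory of Euclidean sections of Figiel et al. (1977), as does the use of blockwise nets in Theorem 3.2.1. We give a direct proof.

**Proposition 3.1.2.**

There is a subspace $H\subset Y$ of dimension $N$, with $n/1152\le N\le n$, such that $\|y\|_\infty\le34|y|$ for all $y\in H$.

**Proof.**

Let $B_1,\dots,B_n$ be symmetric matrices whose entries on and above the diagonal are independent random signs. Put $Ua=\sum_ia_iB_i$ for $a\in\mathbb R^n$.

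For unit vectors $a,u,v\in\mathbb R^n$, the number $u^T(Ua)v$ is a linear combination of independent signs whose squared coefficients sum to at most 2. By Hoeffding's inequality it exceeds $6\sqrt n$ with probability at most $\exp(-9n)$.

The unit sphere has a $1/4$-net of at most $9^n$ points, and $729^n\exp(-9n)<1$. So for some choice of signs the bound $6\sqrt n$ holds on all triples from the net. The norm of a trilinear form is at most four times its maximum on these triples. Hence $\|Ua\|_\infty\le24\sqrt n$ for every unit vector $a$.

As a map into $(Y,\|\cdot\|_2)$, the operator $U$ has singular values at most $24n$, and their squares sum to $n^3$. So at least $n/1152$ of them are at least $n/\sqrt2$. Let $H$ be the image of the span of the corresponding right singular vectors. For a unit vector $a$ in this span, $|Ua|\ge\sqrt{n/2}$. The assertion follows, since $24\sqrt2<34$. ∎

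### 3.2. The Examples

**Theorem 3.2.1.**

For all $n,m\ge1$ there is a linear problem of size $(n,m)$ with the following properties.

(a) It meets the Slater–Uzawa condition, and $0$ is an $S(0)$-solution.

(b) If it has an $S(e)$-saddle point for $C_\lambda$, for any $e$ whatever, then $\lambda\gtrsim\psi(n,m)$.

**Proof.**

If $m<5$, then $\psi(n,m)\le2\le2\lambda$, and any linear problem satisfying (a) will do. Assume $m\ge5$.

Take $H$ and $N$ from Proposition 3.1.2. Let $b,s$ be positive integers with

$$bs\le N,\qquad b\,5^s\le m. \tag{3.2}$$

Choose $b$ mutually orthogonal $s$-dimensional subspaces of $H$, and let $H'$ be their sum. In the unit sphere of each, choose a $1/2$-net of at most $5^s$ points. List all these points as $v_1,\dots,v_M$, so that $M\le m$.

Every $y\in H'$ has a component of length at least $|y|/\sqrt b$ in one of the subspaces. Therefore

$$\max_j\langle v_j,y\rangle\ge\frac{|y|}{2\sqrt b}\ge\frac{\|y\|_\infty}{68\sqrt b}. \tag{3.3}$$

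On $X=H'\times\mathbb R$ define

$$f(y,t)=y+68\sqrt b\;tI,\qquad h_j(y,t)=\langle v_j,y\rangle-t.$$

The point $(0,1)$ is strictly feasible. By (3.3), $f\succeq0$ on the feasible set. This proves (a).

Let $R_j\in C_\lambda$ be the multipliers of a saddle point. By (3.1),

$$\sum_jR_j=68\sqrt b\;I,\qquad y=-\sum_j\langle v_j,y\rangle R_j\quad\forall\,y\in H'.$$

Take the inner product of the second identity with $y$, and sum over an orthonormal basis of $H'$. Since $\|v_j\|_\infty\le34$, we obtain

$$bs=-\sum_j\langle v_j,R_j\rangle\le\frac{34}n\sum_j\|R_j\|_1\le\frac{34\lambda}n\sum_j\operatorname{tr}R_j=2312\,\lambda\sqrt b.$$

Thus $\lambda\gtrsim s\sqrt b$. It remains to choose $b$ and $s$ subject to (3.2).

If $m\le5N$, take $s=1$ and $b=\lfloor m/5\rfloor$. Then $\lambda\gtrsim\sqrt m\ge\psi(n,m)$.

If $m>5N$, take $s=\min\{N,\lfloor\log_5(m/N)\rfloor\}$ and $b=\lfloor N/s\rfloor$. Since $n/1152\le N\le n$,

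$$s^2b\ge Ns/2\gtrsim\min\{n^2,\ n\log(1+m/n)\}.$$

This proves (b). ∎

The second example gives the exact constant for large $m$.

**Theorem 3.2.2.**

Let $0<\delta\le1/(4n)$. There is a linear problem with finitely many constraints that meets the Slater–Uzawa condition, has $0$ as an $S(0)$-solution, and has the following property. If it has an $S(e)$-saddle point for $C_\lambda$, for any $e$, then

$$\lambda+1\ge\frac{n+1+8\delta}{1+4\delta n}. \tag{3.4}$$

**Proof.**

Let $u_1,\dots,u_M$ be a $\delta$-net of the unit sphere of $\mathbb R^n$. On $X=Y$ put

$$f(y)=y+4\delta(\operatorname{tr}y)I,\qquad h_j(y)=-u_j^Tyu_j.$$

The matrix $I$ is strictly feasible. If $y$ is feasible, all its eigenvalues are at least $-2\delta\|y\|_\infty$. Its largest eigenvalue is then $\|y\|_\infty$, and

$$\operatorname{tr}y\ge(1-2\delta n)\|y\|_\infty\ge\|y\|_\infty/2.$$

Hence $f(y)\succeq0$, so $0$ is an $S(0)$-solution.

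At a saddle point, (3.1) reads

$$y+4\delta(\operatorname{tr}y)I=\sum_j(u_j^Tyu_j)R_j\qquad\forall\,y\in Y.$$

The choice $y=I$ gives $\sum_j\operatorname{tr}R_j=n(1+4\delta n)$. Taking the traces of both sides as linear operators on $Y$ gives

$$\frac{n(n+1)}2+4\delta n=\sum_ju_j^TR_ju_j\le\sum_j\frac{\|R_j\|_1+\operatorname{tr}R_j}2\le\frac{\lambda+1}2\,n(1+4\delta n).$$

This is (3.4). ∎

**Remark 3.2.1.**

The cone must be widened for the multipliers as well as for the values. The identity (3.1) holds whichever $C_\lambda$ is used in (1.2). If all the $R_j$ were positive semidefinite, the last proof would give (3.4) with $\lambda=1$. That is false for $n\ge2$ and small $\delta$.

### 3.3. The Optimal Widening

**Theorem 3.3.1.**

For all $n,m\ge1$,

$$\lambda(n,m)\asymp\min\Big\{n,\sqrt{n\log(1+m/n)}\Big\}.$$

Moreover $\lambda(n,m)\le n$, and $\lambda(n,m)\to n$ as $m\to\infty$ for each fixed $n$.

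These statements remain true if, in Definition 1.2, the error of the saddle point may be any matrix in $C$, depending on the problem and on $e$.

**Proof.**

Theorem 2.3.1 gives the upper bounds with the original error $e$. Theorem 3.2.1 gives the lower bound for arbitrary errors. Letting $\delta\to0$ in Theorem 3.2.2 gives the limit, again for arbitrary errors. ∎

Positive maps into matrix spaces need not have positive extensions (Arveson (1969)). Our results measure this failure in terms of the codimension of the domain.

**Corollary 3.3.1.**

Let $P\subset X$ be a convex cone containing $0$. Let $X_0$ be a subspace of codimension at most $m$ that meets the algebraic interior of $P$. Then every linear map $T:X_0\to Y$ with $T(X_0\cap P)\subset C$ has a linear extension $\tilde T:X\to Y$ such that

$$\|\tilde Tx\|_1\lesssim\psi(n,m)\operatorname{tr}\tilde Tx\qquad\forall\,x\in P.$$

The factor is optimal up to an absolute constant, even when $P$ is a finite-dimensional orthant.

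**Proof.**

Apply Theorem 2.3.1 with $\Delta=P$, $Z=\{0\}$, $e=0$ and $x_0=0$. Take for $f$ any linear extension of $T$, and for $l$ the quotient map onto $X/X_0$. Then $\tilde T=f+S_0l$ has the required property.

For optimality we may assume $m\ge5$, since $\|y\|_1\ge\operatorname{tr}y$ always holds. Consider the problem of Theorem 3.2.1. Its constraint map $h$ is injective, by (3.3) applied to $y$ and $-y$. Let $X_0\subset\mathbb R^M$ be the range of $h$, let $P=\mathbb R^M_+$, and define $T(-h(x))=f(x)$. By part (a) of that theorem, the hypotheses of the corollary hold.

An extension $R$ of $T$ with $R(P)\subset C_\lambda$ satisfies (3.1), so $(0,R)$ is an $S(0)$-saddle point for $C_\lambda$. By part (b), $\lambda\gtrsim\psi(n,m)$. ∎
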